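# CERTIFYING MODEL REPLACEMENT BY RELATIVE GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team that screens transactions or posts must often decide on a new model before current cases have labels. Anonymous (2026) gives a test for this decision and proves that, when detection rates on positives are stable, it controls erroneous approval for every $F_\beta$ at once. We give a simpler proof of that theorem, with the same test, assumptions, and error bound. Solving the approval inequality for the capture gain exposes a single observed number $w\ge0$. Whenever the test approves with correct confidence bounds, the numerator of $F_\beta$ grows by more than the fraction $w$ and its denominator by at most that fraction. This removes the cross-multiplication identity, the sign analysis, and the product estimates of the original argument; the union bound is unchanged. The proof also shows that the unmodified test remains valid when both detection rates fall by an unknown common factor.

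## 1 INTRODUCTION

A new fraud detector that sends at most 5% more cases to review and finds more than 5% more fraud has a higher $F_\beta$ than the detector it replaces. One can see this without knowing the prevalence of fraud or the value of $\beta$. The numerator of $F_\beta$ is proportional to the fraud found, and the denominator is the review volume plus a positive constant.

Certified Rate Matching (C-RM), introduced by Anonymous (2026), decides on such replacements from historical positives and unlabeled current traffic. It combines six binomial confidence bounds into one margin and approves when the margin is positive. Theorem 1 of that paper bounds the probability of approving a candidate that fails to improve some $F_\beta$. Its proof expands the difference of two F-measures and then estimates the resulting polynomial term by term.

We observe that the margin already tests a statement of the form above, with an observed number in place of 5%. The difference of the F-measures therefore never has to be computed. The original proof is itself short, so the saving is small in absolute terms, and all of it lies in the deterministic part.

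This paper contributes:

- **A direct proof of the paired certificate.** One union bound and two chains of inequalities give the full theorem. The complete proof is in Appendix A.1 and uses no result of the source paper.
- **Validity under proportional drift.** One further line shows that the same test needs only a condition on the ratio of the two detection rates.
- **A limit on further simplification.** An example shows that an argument using only the coverage probabilities of the six bounds must pay for all six.

## 2 RELATED WORK

**Certified model updates.** The test and theorem studied here are due to Anonymous (2026), whose Appendix D.3 contains the only earlier proof we know. We keep its probabilistic step and replace its algebra. Zhang et al. (2026) certify non-regression on data slices by intersection–union testing, and Balachandran (2026) certifies updates by labeling disagreements. Both use labels from the evaluation distribution, whereas C-RM uses no target labels.

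**F-measure and positive–unlabeled evaluation.** The F-measure is a weighted harmonic mean of precision and recall (van Rijsbergen, 1979). Ju & Jiang (2021) compare two F-measures asymptotically on labeled data. With positive and unlabeled data, Lee & Liu (2003) give a criterion that avoids the class prior, and Claesen et al. (2015) bound contingency tables given that prior. These results do not give a finite-sample comparison for all $\beta$.

**Relative rates.** Comparing two tests through ratios of their detection rates is standard in medical screening (Schatzkin et al., 1987; Chock et al., 1997). It is also elementary that a fraction rises when its numerator grows proportionally faster than its denominator. A marginal form of this fact underlies optimal F1 thresholds (Lipton et al., 2014) and the depth analysis in Proposition D.2 of Anonymous (2026). Neither idea is ours. Our contribution is to read the C-RM margin itself as such a comparison.

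## 3 SETUP AND APPROVAL RULE

Let $P$ and $Q$ be the source and target laws of an input $X$ and a label $Y\in\{0,1\}$, with $P(Y=1)>0$ and $q=Q(Y=1)>0$. A reference $R$ and a candidate $S$ are binary policies chosen from data independent of the certification samples. All probabilities below are conditional on those data, so the policies are fixed. C-RM constructs $S$ by matching the reference's selection count, but the theorem does not depend on that construction.

**Objective.** For $H\in\{R,S\}$, let $g_H=Q(H=1\mid Y=1)$ be the target capture rate and $\mu_H=Q(H=1)$ the target selection rate. For $\beta>0$, the population F-measure under $Q$ is

$$F_{\beta,H}=\frac{(1+\beta^2)\,q\,g_H}{\beta^2q+\mu_H}. \tag{1}$$

The denominator is always positive. We write $g_H^P=P(H=1\mid Y=1)$ for the source capture rate.

**Evidence.** Certification uses an i.i.d. sample of source positives and an independent i.i.d. sample of unlabeled target inputs. The first gives binomial counts for $g_R^P$ and for

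$$u_+=P(S=1,R=0\mid Y=1),\qquad v_+=P(S=0,R=1\mid Y=1).$$

The second gives binomial counts for $\mu_R$ and for

$$p_{10}=Q(S=1,R=0),\qquad p_{01}=Q(S=0,R=1).$$

Cases selected by both policies cancel, so $g_S^P-g_R^P=u_+-v_+$ and $\mu_S-\mu_R=p_{10}-p_{01}$.

**Approval.** Fix $\delta\in(0,1)$. Let $\underline u_+,\underline\mu_R,\underline p_{01}$ be lower Clopper–Pearson bounds for $u_+,\mu_R,p_{01}$, and let $\overline v_+,\overline g_R,\overline p_{10}$ be upper bounds for $v_+,g_R^P,p_{10}$, all at error level $\delta/6$. Each lies in $[0,1]$ and is wrong with probability at most $\delta/6$ (Clopper & Pearson, 1934; see Appendix B). Set

$$\underline\Delta_g=\underline u_+-\overline v_+,\qquad \overline\Delta_\mu=\overline p_{10}-\underline p_{01},$$

$$\Gamma_{\rm pair}=\underline\mu_R\,\underline\Delta_g-\overline g_R\max\{0,\overline\Delta_\mu\}. \tag{2}$$

C-RM approves $S$ when $\Gamma_{\rm pair}>0$.

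## 4 RELATIVE-GROWTH ANALYSIS

We interpret the margin, state the guarantee, and then examine what the argument needs. Appendix A contains the proofs.

### 4.1 What the margin measures

The number $w=\max\{0,\overline\Delta_\mu\}/\underline\mu_R$ is an upper confidence bound on the relative growth in workload. Approval means $\underline\Delta_g>w\,\overline g_R$: the evidence supports a relative growth in capture of more than $w$. Capture enters only the numerator of Equation 1 and workload only its denominator, so the two can be handled separately. The same $w$ serves every $\beta$.

**Theorem 1 (paired certificate; Anonymous, 2026).** In the setting of Section 3, suppose $g_H=g_H^P$ for $H\in\{R,S\}$. Then

$$\Pr\big(\Gamma_{\rm pair}>0,\ \exists\beta>0:\ F_{\beta,S}\le F_{\beta,R}\big)\le\delta. \tag{3}$$

As in the source, the bound concerns the joint event of approval and population non-improvement in one comparison.

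### 4.2 When stability can be relaxed

Relative growth is unchanged when both capture rates are multiplied by the same factor. The proof therefore gives more than Theorem 1 states.

**Proposition 1 (proportional drift).** Equation 3 still holds if stability is replaced by the following assumption: for some $\kappa>0$,

$$g_S\ge\kappa\,g_S^P,\qquad g_R\le\kappa\,g_R^P. \tag{4}$$

The test does not need to know $\kappa$. When $g_R$ and $g_R^P$ are positive, Equation 4 says exactly that $g_S/g_R\ge g_S^P/g_R^P$. Like stability, this is an assumption about target labels that the test cannot check.

### 4.3 Why the union bound remains

The proof uses the sampling model only through six coverage probabilities. With that information alone, no term of the union bound can be omitted or reduced.

**Proposition 2 (tightness given coverage alone).** There are $P,Q,R,S$ with stable capture rates, and six random bounds in $[0,1]$ that are each wrong with probability $\delta/6$, for which the probability in Equation 3 equals $\delta$.

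These are not Clopper–Pearson bounds. The proposition leaves room for a smaller constant from a finer analysis of the binomial counts.

## 5 COMPARISON AND EXAMPLE

### 5.1 Steps removed from the original proof

The original proof first shows that $F_{\beta,S}-F_{\beta,R}$ has the sign of

$$(\beta^2q+\mu_R)(g_S-g_R)-g_R(\mu_S-\mu_R), \tag{5}$$

and then bounds this expression below by $\Gamma_{\rm pair}$. Table 1 compares the two arguments, including the one check that ours adds.

Table 1: Steps in the two proofs of Theorem 1.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Joint coverage | Union bound | Same |
| Comparing the F-measures | Cross-multiply, cancel, and regroup into Equation 5 | Read off Equation 1 |
| Sign of the capture gain | Derived, then needed to bound a product and discard a term | Not used |
| Inserting confidence bounds | Two products, each of two unknown factors | One factor at a time |
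| Division by $\underline\mu_R$ | None | Check $\underline\mu_R>0$ |

Another natural route is to show that precision and recall both increase and then use monotonicity of the harmonic mean. That route requires converting Equation 1 to precision–recall form, deducing both increases from the margin, and treating zero recall separately. Appendix A.1 needs none of these steps.

### 5.2 A new kind of positive case

Suppose $g_R^P=.5$, $g_S^P=.6$, and the two policies have the same positive target selection rate. Let one tenth of target positives come from a new attack that both policies miss, with the rest distributed as before. Then $g_R=.45$ and $g_S=.54$, so stability fails.

Replace every confidence bound by its true value. The additive drift correction of Anonymous (2026, Proposition D.8) must subtract at least $.05+.06=.11$ from a capture gain of $.10$, so it retains the reference. The uncorrected margin is $.1\mu_R>0$, and Proposition 1 with $\kappa=.9$ justifies using it. The additive correction remains useful for drift that violates Equation 4.

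## 6 CONCLUSION

The C-RM margin compares relative growth in captured positives with relative growth in workload. Read this way, its guarantee follows from the definition of $F_\beta$ and a union bound. The same reading shows that the test tolerates any drift that does not reduce the candidate's capture rate relative to the reference's.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The numerical examples are exact calculations, and no experiments were run.

## REFERENCES

Anonymous. Certified decision transfer under unlabeled shift. Submission to ICLR 2027, 2026.

Vishnu Bindu Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. *arXiv:2609.17560*, 2026.

Catherine Chock, Les Irwig, Geoffrey Berry, and Paul Glasziou. Comparing dichotomous screening tests when individuals negative on both tests are not verified. *Journal of Clinical Epidemiology*, 50(11), 1997.

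Marc Claesen, Jesse Davis, Frank De Smet, and Bart De Moor. Assessing binary classifiers using only positive and unlabeled data. *arXiv:1504.06837*, 2015.

C. J. Clopper and E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26(4):404–413, 1934.

Wei Ju and Wenxin Jiang. A note on comparison of F-measures. *arXiv:2112.04677*, 2021.

Wee Sun Lee and Bing Liu. Learning with positive and unlabeled examples using weighted logistic regression. In *International Conference on Machine Learning*, 2003.

Zachary C. Lipton, Charles Elkan, and Balakrishnan Narayanaswamy. Optimal thresholding of classifiers to maximize F1 measure. In *ECML PKDD*, 2014.

A. Schatzkin, R. J. Connor, P. R. Taylor, and B. Bunnag. Comparing new and old screening tests when a reference procedure cannot be performed on all screenees. *American Journal of Epidemiology*, 125(4), 1987.

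C. J. van Rijsbergen. *Information Retrieval*. Butterworths, second edition, 1979.

Shengwei Zhang, Tao Wu, and Fei Qian. Certifying model upgrades with slice-wise non-regression and incumbent fallback. *arXiv:2609.13714*, 2026.

## A PROOFS

### A.1 The paired certificate

**Proof of Theorem 1.** By a union bound, all six confidence bounds are correct with probability at least $1-\delta$. Suppose they are, and that $\Gamma_{\rm pair}>0$. Equation 2 rules out $\underline\mu_R=0$, so we may put $w=\max\{0,\overline\Delta_\mu\}/\underline\mu_R\ge0$. For every $\beta>0$,

$$g_S-g_R\ \ge\ \underline\Delta_g\ >\ w\,\overline g_R\ \ge\ w\,g_R, \tag{6}$$

$$\mu_S-\mu_R\ \le\ \overline\Delta_\mu\ \le\ w\,\underline\mu_R\ \le\ w\,(\beta^2q+\mu_R). \tag{7}$$

The middle inequalities are $\Gamma_{\rm pair}>0$ and the definition of $w$; the outer ones follow from the confidence bounds and stability. Thus replacing $R$ by $S$ takes the numerator of Equation 1 to more than $1+w$ times its value, and the denominator to at most $1+w$ times its value. Hence $F_{\beta,S}>F_{\beta,R}$. ∎

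### A.2 Proportional drift

**Proof of Proposition 1.** Work on the same event, with the same $w$. Equation 6 now holds for the source rates and gives $g_S^P>(1+w)g_R^P$. Therefore

$$g_S\ge\kappa g_S^P>(1+w)\kappa g_R^P\ge(1+w)g_R.$$

Equation 7 does not use stability, so the conclusion follows as before. ∎

### A.3 Tightness given coverage alone

**Proof of Proposition 2.** Take $P=Q$ and $q=.05$. On the cells $(S,R)=(1,1),(1,0),(0,1),(0,0)$, give positives the conditional probabilities $(.4,.3,.1,.2)$ and the whole population the probabilities $(.1,.2,.1,.6)$. This defines a distribution, because the remaining masses $(.08,.185,.095,.59)$ for $Y=0$ are nonnegative. We have $g_R=.5$, $g_S=.7$, $\mu_R=.2$, and $\mu_S=.3$. Thus $F_{1,R}=F_{1,S}=.2$, and every approval is erroneous.

Assign to the six bounds six disjoint events, each of probability $\delta/6$. Let each bound equal its true parameter except on its own event, where a lower bound equals $1$ and an upper bound equals $0$. Each bound is then wrong with probability exactly $\delta/6$.

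On the events for $\underline u_+,\overline v_+,\overline g_R,\underline\mu_R,\overline p_{10},\underline p_{01}$, the margin is respectively $.13,\ .01,\ .04,\ .15,\ .04,\ .04$. Outside them it is $-.01$. The approval probability is therefore $\delta$. ∎

## B EXACT BINOMIAL BOUNDS

Both proofs of Theorem 1 use the coverage of Clopper–Pearson bounds. We recall the standard argument for completeness. For $K\sim\mathrm{Bin}(n,p)$ and $\alpha\in(0,1)$, write $T_r(k)=\Pr(\mathrm{Bin}(n,r)\ge k)$. The lower bound is

$$L(K)=\inf\{r\in[0,1]:T_r(K)>\alpha\}.$$

Let $k_0$ be the least integer with $T_p(k_0)\le\alpha$. If $L(K)>p$, then $T_p(K)\le\alpha$, so $K\ge k_0$. This event has probability $T_p(k_0)\le\alpha$. The upper bound is $1-L(n-K)$, and its coverage follows by exchanging successes and failures.
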